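# A Non-Monotone Derivative-Free Algorithm for Degenerate Linear Constraints and Weakly Convex Objectives, with Upper and Lower Bounds on the Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** García-Palomares, García-Urrea and Rodríguez-Hernández proved that a non-monotone derivative-free algorithm finds stationary points under two hypotheses: non-degenerate linear constraints, and strict differentiability at the limit. We keep their iteration and change its search directions. The feasible set may then be any known closed convex set, and approximate convexity at the limit replaces differentiability. This covers exact penalty functions. We also count evaluations for \(G\)-Lipschitz objectives that are convex functions of \(m\) smooth functions with curvature constant \(L\), a class that contains every \(G\)-Lipschitz, \(L\)-weakly convex function when \(m=n+1\). Given these constants and an initial gap \(\Delta\), the algorithm finds an \(\varepsilon\)-stationary point with \(\widetilde O(n\min\{m,n,G^2/\varepsilon^2\}(1+L\Delta/\varepsilon^2))\) exact values of the objective, all at feasible points. Up to logarithms this is optimal among deterministic algorithms, provided that \(L\Delta\le G^2\), that \(n\) and \(L\Delta/\varepsilon^2\) are large, and that \(L\Delta/\varepsilon^2\) is at most a fixed power of \(n\).

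**Keywords** Derivative free · Degenerate constraints · Exact penalty functions · Weak convexity · Lower bounds

## 1 Introduction

We study deterministic derivative-free algorithms for the problem
\[
\min_{x\in\mathcal E}F(x),\qquad F:\mathbb R^n\to\mathbb R. \tag{1}
\]
The main example of \(\mathcal E\) is a polyhedron given by bounds and linear constraints. Nonlinear constraints may enter \(F\) through a penalty term. Our standing hypothesis is the following.

**Assumption A0:** The set \(\mathcal E\) is known, nonempty, closed and convex. The algorithm can obtain only the exact value of \(F\) at points of \(\mathcal E\). Its cost is the number of values requested.

The algorithm of [1] keeps a point \(x\in\mathcal E\), a step size \(\tau>0\) and a reference value \(\varphi\ge F(x)\). It uses a *forcing function* \(\sigma\), which is positive and nondecreasing, with \(\sigma(\tau)/\tau\to0\) as \(\tau\downarrow0\). It looks among finitely many directions \(d\) for one with
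\[
x+\tau d\in\mathcal E,\qquad F(x+\tau d)\le\varphi-\sigma(\tau). \tag{2}
\]
If all of them fail, \(x\) is called a DQMP, as in [1], and \(\tau\) is reduced. Theorem 1 of [1] shows that a limit of DQMPs with vanishing step sizes is stationary, if the polyhedron is non-degenerate and \(F\) is strictly differentiable at the limit. It gives no rate.

Let \(\partial F\) be the Clarke subdifferential and \(N_{\mathcal E}\) the normal cone. We use their standard calculus [2]. Following [3], we call \(F\) *approximately convex* at \(\bar x\) if it is Lipschitz near \(\bar x\) and, for every \(\omega>0\),
\[
F(y')\ge F(y)+\langle g,y'-y\rangle-\omega\|y'-y\|,\qquad g\in\partial F(y), \tag{3}
\]
for all \(y,y'\) in some neighborhood of \(\bar x\).

For the rates we use the class \(\mathcal C(m,L,G)\) of \(G\)-Lipschitz functions \(F=h\circ c\). Here \(h:\mathbb R^m\to\mathbb R\) is convex, \(c:\mathbb R^n\to\mathbb R^m\) is \(C^1\), and \(\langle\lambda,c(\cdot)\rangle\) has an \(L\)-Lipschitz gradient for every subgradient \(\lambda\) of \(h\). The algorithm sees neither \(h\) nor \(c\).

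The class contains the \(G\)-Lipschitz maxima of \(m\) functions with \(L\)-Lipschitz gradients. For \(m=n+1\) it contains every \(G\)-Lipschitz \(F\) that is *\(L\)-weakly convex*, meaning that \(F+\frac L2\|\cdot\|^2\) is convex. Indeed, take \(c(x)=(x,-\frac L2\|x\|^2)\) and \(h(x,t)=F(x)+\frac L2\|x\|^2+t\).

A point \(x\in\mathcal E\) is *\(\varepsilon\)-stationary* if some \(y\in\mathcal E\) satisfies
\[
\|y-x\|\le\varepsilon/L,\qquad \operatorname{dist}(0,\partial F(y)+N_{\mathcal E}(y))\le\varepsilon .
\]
Put \(M=\min\{m,n,G^2/\varepsilon^2\}\), and let \(\Delta\) bound the initial gap. We prove three theorems.

- **Theorem 1.** If \(F\) is bounded below on \(\mathcal E\), every accumulation point of our DQMPs at which \(F\) is approximately convex is stationary. Degeneracy is allowed.
- **Theorem 2.** On \(\mathcal C(m,L,G)\), with \(m,L,G\) known and \(\varepsilon\le G\), the algorithm needs \(O(nM(1+L\Delta/\varepsilon^2)\log^2(2nG/\varepsilon))\) evaluations. The bound does not depend on \(\mathcal E\).
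- **Theorem 3.** Every deterministic algorithm needs \(\Omega(nML\Delta/(\varepsilon^2\log 2M))\) evaluations, already for \(\mathcal E=\mathbb R^n\). This requires \(L\Delta\le G^2\), large \(n\) and \(L\Delta/\varepsilon^2\), and \(L\Delta/\varepsilon^2\le n^k\), with constants that depend on \(k\).

In that range, and for \(\varepsilon\le G/\sqrt n\), the deterministic cost of weakly convex minimization is therefore \(n^2L\Delta/\varepsilon^2\) up to logarithms.

For smooth objectives, degenerate constraints are treated in [4], rates with feasible sampling are proved in [5,6], and non-monotone rates appear in [7]. For Lipschitz objectives, dense sets of directions give Clarke stationarity in the limit [8,9]. Thus the qualitative conclusion of Theorem 1 can also be reached by dense sampling, and our contribution is to reach it at nearly the least possible cost. A restriction such as weak convexity is needed for this, because the deterministic cost on all Lipschitz functions is exponential in \(n\) [10].

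With subgradients available, the dimension-free order for weakly convex functions is \(\varepsilon^{-4}\) [11,12]. With values only, Protasov's convex method [13] applied to proximal subproblems gives the order \(\widetilde O(n^2\varepsilon^{-2})\). Theorem 2 replaces one factor \(n\) by \(M\).

The closest lower bounds that we know for exact values are the following. Kerger [14] proves \(\Omega(n^2/\log n)\) for convex functions. For smooth functions, [15,16] prove \(\Omega(nL\Delta/\varepsilon^2)\) when \(n\) exceeds \(L\Delta/\varepsilon^2\) by a logarithmic factor. Theorem 3 shows that the costs of nonsmoothness and nonconvexity multiply, and it allows \(n\) to be far below \(L\Delta/\varepsilon^2\).

Section 2 describes the algorithm and proves convergence. Section 3 counts its evaluations, Section 4 proves the lower bound, and Section 5 discusses limitations.

## 2 Algorithmic description

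### 2.1 Search directions

Fix a constant \(\widehat G>0\). Given \(x\in\mathcal E\) and \(\tau>0\), put
\[
\eta=\frac{\sigma(\tau)}{\tau},\qquad \zeta=\frac{\min\{1/2,\eta/\widehat G\}}{\sqrt n},\qquad \mathcal D=\{d:\|d\|\le1,\ x+\tau d\in\mathcal E\}.
\]
Let \(e_1,\dots,e_{n'}\) be an orthonormal basis of the subspace parallel to \(\operatorname{aff}\mathcal E\), and let \(P\) be the orthogonal projector onto it. Some estimates need a local property.

**Property H:** On the open ball of radius \(3\tau\) about \(x\), \(F\) is \(G\)-Lipschitz and (3) holds with \(\omega=\omega(\|y'-y\|)\), where \(\omega(\cdot)\) is nonnegative and nondecreasing.

When a direction fails, we estimate a subgradient near the trial point. Lee, Sidford and Vempala [17] do this for convex functions by random sampling. We use bisection on nested scales. Such scales also appear in lexicographic derivatives [18] and discrete gradients [19]. Write
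\[
D_k(w,t)=\frac{F(w+te_k)+F(w-te_k)-2F(w)}{t}.
\]

**Procedure Slope**\((y)\), for \(y\in x+\tau\mathcal D\).

1. Choose \(w\) in the relative interior of \(\mathcal E\) with \(\|w-y\|\le\zeta\tau\). Choose \(t\in(0,\zeta\tau]\) so that \(\mathcal E\) contains all points of \(\operatorname{aff}\mathcal E\) within \(2t\) of \(w\).
2. For \(k=1,\dots,n'\):
   - While \(D_k(w,t)>\eta/\sqrt n\), replace \((w,t)\) by the pair with least \(D_k\) among \((w,t/2)\) and \((w\pm\frac t2e_k,t/2)\).
   - Set \(v_k=[F(w+te_k)-F(w-te_k)]/(2t)\), and replace \(t\) by \(\zeta t\).
3. Return \(v=\sum_kv_ke_k\) and \(w\).

**Lemma 1** *Slope terminates and uses only points of \(\mathcal E\) within \(3\zeta\tau\) of \(y\). Under H it makes \(O(n\log(2+nG/\eta))\) evaluations, \(\|v\|\le\sqrt nG\), and*
\[
\|v-Pg\|\le\eta':=\eta/2+\sqrt n\,\bigl(4G\zeta+2\omega(2\zeta\tau)\bigr)\qquad\text{for all }g\in\partial F(w).
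\]

*Proof* Expanding the definitions gives
\[
D_k(w,t)=D_k(w,\tfrac t2)+\tfrac12D_k(w+\tfrac t2e_k,\tfrac t2)+\tfrac12D_k(w-\tfrac t2e_k,\tfrac t2).
\]
Hence each pass of the inner loop at least halves \(D_k\), at the cost of two new values. Under H we have \(D_k\le2G\) and \(|v_k|\le G\). This proves termination, the count and the bound on \(\|v\|\).

For fixed \(k\) the segments \([w-te_k,w+te_k]\) are nested. Between consecutive indices, \(t\) is multiplied by \(\zeta\le1/2\). All points therefore stay in the ball chosen in step 1.

Let \((w_k,t_k)\) be the pair that defines \(v_k\). The same geometric sum shows that the final \(w\) satisfies \(\|w-w_k\|\le2\zeta t_k\le t_k\). Apply (3) at \(w\), and use \(\|g\|\le G\) and the Lipschitz bound:
\[
F(w_k\pm t_ke_k)\ge F(w_k)\pm t_k\langle g,e_k\rangle-4G\zeta t_k-2t_k\,\omega(2\zeta\tau).
\]
The left side equals \(F(w_k)\pm t_kv_k+t_kD_k(w_k,t_k)/2\). Thus \(|v_k-\langle g,e_k\rangle|\le\eta'/\sqrt n\) for every \(k\). ∎

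The directions come from a variant of the center of gravity method [20], with the entropy projection of a Gaussian law [21] in place of the uniform law. A different cutting-plane method that adapts to the dimension of the gradients is given in [22].

Suppose that \(d^1,\dots,d^{l-1}\) have failed and have produced the slopes \(v^1,\dots,v^{l-1}\). Define
\[
C_l=\{u\in\mathbb R^n:\langle v^j,u-d^j\rangle\le0,\ j<l\},\qquad
\mathcal D_l=\{d\in\mathcal D:\langle v^j,d-d^j\rangle\le-\eta,\ j<l\}.
\]
For a parameter \(s>0\) and \(Z\sim N(0,s^2\mathrm{Id})\), put
\[
\Lambda_l(p)=\log\mathbb E\bigl[e^{\langle p,Z\rangle}\mathbf 1_{C_l}(Z)\bigr],\qquad
\Psi_l=\max_{p\in\mathbb R^n}\Bigl\{\min_{d\in\mathcal D}\langle p,d\rangle-\Lambda_l(p)\Bigr\}. \tag{4}
\]
These quantities are deterministic and require no further values of \(F\).

**Procedure Poll.** For \(l=1,2,\dots\):

1. If \(\mathcal D_l=\emptyset\), stop and declare \(x\) a DQMP.
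2. Let \(p^l\) attain the maximum in (4), and set \(d^l=\nabla\Lambda_l(p^l)\). If \(d^l\) satisfies (2), stop with success.
3. Compute \((v^l,w^l)=\) Slope\((x+\tau d^l)\). As a safeguard, if \(\|v^l\|>\widehat G/\zeta\), stop and declare \(x\) a DQMP.

**Lemma 2** *Poll is well defined, has \(d^l\in\mathcal D\), and terminates. Suppose that \(\mathcal D_{N+1}\ne\emptyset\), and that \(v^1,\dots,v^N\) have norm at most \(V\) and lie within \(\eta/(4s)\) of a subspace \(W\) of dimension \(k\). Then*
\[
0.4\,N\le\frac1{2s^2}+k\log\Bigl(2+\frac{4Vs\sqrt k}{\eta}\Bigr). \tag{5}
\]

*Proof* Any \(d^*\in\mathcal D_l\) is interior to \(C_l\). Hence \(\Lambda_l(p)\ge\langle p,d^*\rangle+a\|p\|-b\) for some \(a,b>0\), and the maximum in (4) is attained. At the maximizer, \(d^l\) is a supergradient of \(p\mapsto\min_{d\in\mathcal D}\langle p,d\rangle\). It therefore belongs to the compact convex set \(\mathcal D\).

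The point \(d^l\) is the mean of the log-concave density proportional to \(\exp(\langle p^l,u\rangle-\|u\|^2/2s^2)\) on \(C_l\). By Grünbaum's inequality for log-concave densities [23], a half-space whose boundary contains the mean has mass at least \(1/e\). If \(\mathcal D_{l+1}\neq\emptyset\), then \(v^l\ne0\), and so
\[
\Lambda_{l+1}(p^l)\le\Lambda_l(p^l)+\log(1-1/e).
\]
Since \(\Psi_1\ge0\), we obtain \(\Psi_{N+1}\ge0.458\,N\).

Now take \(d^*\in\mathcal D_{N+1}\) and \(S=\{u:|\langle v^j,u\rangle|\le\eta,\ j\le N\}\). Then \(d^*+S\subseteq C_{N+1}\). A translation and the symmetry of \(S\) give
\[
e^{\Lambda_{N+1}(p)}\ge e^{\langle p,d^*\rangle-1/(2s^2)}\,\mathbb E\bigl[\cosh\langle p-d^*/s^2,Z\rangle\,\mathbf 1_S(Z)\bigr].
\]
Therefore \(\Psi_{N+1}\le1/(2s^2)-\log\mathbb P(Z\in S)\).

Split \(Z=Z'+Z''\) into its independent components in \(W\) and \(W^\perp\). A standard normal variable lies in \([-a,a]\) with probability at least \(1/(2+2/a)\). Applying this to each coordinate of \(Z'\) gives
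\[
\mathbb P\bigl(\|Z'\|\le\eta/(2V)\bigr)\ge(2+4Vs\sqrt k/\eta)^{-k}.
\]
Each \(\langle v^j,Z''\rangle\) has standard deviation at most \(\eta/4\). Šidák's inequality [24] says that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So \(\max_j|\langle v^j,Z''\rangle|\le\eta/2\) with probability at least \(0.95^N\).

These two events imply \(Z\in S\). Since \(-\log0.95<0.052\), (5) follows. Taking \(W=\mathbb R^n\) and \(V=\widehat G/\zeta\) proves termination. ∎

**Lemma 3** *Assume H, \(\sqrt nG\le\widehat G/\zeta\) and \(\varphi\ge F(x)\). Put \(\chi=2\eta+2\eta'+6G\zeta+4\omega(4\tau)\). If \(x\) is declared a DQMP, then some \(y\in\mathcal E\) satisfies*
\[
\|y-x\|\le\tau/2,\qquad\operatorname{dist}(0,\partial F(y)+N_{\mathcal E}(y))\le2\chi .
\]

*Proof* By Lemma 1 the safeguard is inactive, so Poll stopped at step 1. For each \(d\in\mathcal D\) there is then an index \(j\) with \(\langle v^j,d-d^j\rangle>-\eta\). Take \(g\in\partial F(w^j)\). By (3), Lemma 1 and the failure of \(d^j\),
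\[
\begin{aligned}
F(x+\tau d)&\ge F(w^j)+\langle g,x+\tau d-w^j\rangle-4\tau\omega(4\tau)\\
&\ge F(x+\tau d^j)+\tau\langle Pg,d-d^j\rangle-6G\zeta\tau-4\tau\omega(4\tau)\\
&\ge F(x)-\chi\tau .
\end{aligned}
\]
Let \(y\) minimize \(F+2\chi\|\cdot-x\|\) on \(x+\tau\mathcal D\). Comparison with \(x\) gives \(\|y-x\|\le\tau/2\). Hence \(y\) is a local minimizer of this function on \(\mathcal E\), and Clarke's necessary condition gives the claim. ∎

### 2.2 Basic algorithm

Start with \(x^0\in\mathcal E\), \(\tau_0>0\) and \(\varphi_0\ge F(x^0)\). Iteration \(i\) runs Poll at \((x^i,\tau_i,\varphi_i)\) with any \(s>0\). The updates and parameter ranges are those of [1].

- If \(x^i\) is a DQMP, keep \(x^i\) and \(\varphi_i\), and set \(\tau_{i+1}=\mu_i\tau_i\) with \(\mu_i\in[0.4,0.8]\).
- If \(d\) succeeds, set \(x^{i+1}=x^i+\tau_id\), \(\varphi_{i+1}=(1-\beta_i)F(x^{i+1})+\beta_i\varphi_i\) and \(\tau_{i+1}=\gamma_i\tau_i\), with \(\beta_i\in[0,0.7]\) and \(\gamma_i\in[1,1.5]\).

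Besides A0, we assume:

**A1.** \(F\) is bounded below on \(\mathcal E\).

**A2.** \(\sigma\) is a forcing function.

The next lemma follows the argument of Lemmas 3 and 4 in [1].

**Lemma 4** *Under A0–A2, \(F(x^i)\le\varphi_i\) for all \(i\), and the sum of \(\sigma(\tau_i)\) over the successes is at most \((\varphi_0-\inf_{\mathcal E}F)/0.3\). Moreover, \(\tau_i\to0\), and infinitely many iterations declare a DQMP.*

*Proof* At a success, (2) gives \(F(x^{i+1})\le\varphi_{i+1}\le\varphi_i-0.3\,\sigma(\tau_i)\). This proves the first two claims. If there are finitely many successes, \(\tau_i\) eventually decreases geometrically. Otherwise \(\tau_i\to0\) along the successes, and each later step size is at most \(1.5\) times that of the preceding success. Finally, only a DQMP reduces the step size. ∎

**Theorem 1** *Assume A0–A2. Let \(\bar x\) be an accumulation point of the DQMPs; one exists if the iterates are bounded. If \(F\) is approximately convex at \(\bar x\), then*
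\[
0\in\partial F(\bar x)+N_{\mathcal E}(\bar x),\qquad F(y)\ge F(\bar x)-o(\|y-\bar x\|)\quad(y\in\mathcal E,\ y\to\bar x). \tag{6}
\]

*Proof* Consider DQMPs \(x^i\to\bar x\). By Lemma 4 and A2, the quantities \(\tau_i,\eta_i,\zeta_i\) tend to zero. Let \(G\) be a Lipschitz constant near \(\bar x\), and fix \(\omega>0\). For large \(i\), H holds with this constant \(\omega\), and \(\sqrt nG\le\widehat G/\zeta_i\).

Lemma 3 gives points \(y^i\to\bar x\), subgradients \(g^i\in\partial F(y^i)\) and normals \(z^i\in N_{\mathcal E}(y^i)\) with
\[
\limsup\|g^i+z^i\|\le8(\sqrt n+1)\omega .
\]
Both sequences are bounded, and \(\partial F\) and \(N_{\mathcal E}\) have closed graphs near \(\bar x\). Hence \(\operatorname{dist}(0,\partial F(\bar x)+N_{\mathcal E}(\bar x))\le8(\sqrt n+1)\omega\). This set is closed and \(\omega\) is arbitrary, which proves the inclusion. The inequality follows from (3) with \(g\in\partial F(\bar x)\cap(-N_{\mathcal E}(\bar x))\). ∎

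**Corollary 1** *Assume A0–A2, and let \(F=h\circ c\) with \(h:\mathbb R^m\to\mathbb R\) convex. Then (6) holds at every accumulation point \(\bar x\) of the DQMPs at which \(c\) is strictly differentiable.*

*Proof* Let \(\ell\) be a Lipschitz constant of \(h\) near \(c(\bar x)\), and let \(\delta>0\). On a small open ball about \(\bar x\), the map \(c\) is a linear map plus a \(\delta\)-Lipschitz one. For \(y\) and \(y+d\) in this ball and \(0<t<1\), it follows that
\[
\|c(y+td)-(1-t)c(y)-t\,c(y+d)\|\le2\delta t\|d\|.
\]
Convexity of \(h\) gives
\[
[F(y+td)-F(y)]/t\le F(y+d)-F(y)+2\ell\delta\|d\|.
\]
The right side is continuous in \(y\), so it also bounds the Clarke derivative \(F^\circ(y;d)\). This is (3) with \(\omega=2\ell\delta\), and Theorem 1 applies. ∎

With \(m=1\) and \(h\) the identity, we recover the conclusion of [1, Theorem 1] without non-degeneracy.

### 2.3 Hard constraints

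To minimize \(f\) on \(\mathcal E\) subject to \(g_j(x)\le0\), \(j=1,\dots,r\), we use the penalty function of [1],
\[
F=f+\rho\sum_{j=1}^r\max\{0,g_j\},\qquad\rho>0. \tag{7}
\]

**Corollary 2** *Assume A0–A2 for (7). Let \(f\) and all \(g_j\) be strictly differentiable at an accumulation point \(\bar x\) of the DQMPs.*

*(a) If \(\bar x\) is feasible, it is a Karush–Kuhn–Tucker point.*

*(b) Suppose that a unit vector \(d\) tangent to \(\mathcal E\) at \(\bar x\) satisfies \(\langle\nabla g_j(\bar x),d\rangle\le0\) for the active constraints and \(\rho\langle\nabla g_j(\bar x),d\rangle<-\|\nabla f(\bar x)\|\) for any violated ones. Then \(\bar x\) is feasible.*

*Proof* Corollary 1 and the chain rule give
\[
-\nabla f(\bar x)-\sum_j\lambda_j\nabla g_j(\bar x)\in N_{\mathcal E}(\bar x),\qquad\lambda_j\in[0,\rho],
\]
with \(\lambda_j=0\) if \(g_j(\bar x)<0\) and \(\lambda_j=\rho\) if \(g_j(\bar x)>0\). This proves (a). In (b), a violated constraint would give this normal vector a positive product with \(d\), which is impossible. ∎

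**Remark 1** The tableau directions alone do not ensure (a), so Theorem 2 of [1] needs additional directions. Take \(\mathcal E=[-1,1]^2\), \(f=-x_1-x_2\), \(g_1=x_1-2x_2\) and \(g_2=x_2-2x_1\). The point \((\frac12,\frac12)\) is strictly feasible, so the constraint qualification of [1] holds. For \(\rho\ge1\), \(F\) is nonnegative on both axes. A coordinate search started at the origin with \(\varphi_0=0\) never moves, although \((1,1)\) is a feasible descent direction.

## 3 Number of function evaluations

**Theorem 2** *Assume A0. Let \(F\in\mathcal C(m,L,G)\), \(\varphi_0-\inf_{\mathcal E}F\le\Delta\) and \(0<\varepsilon\le G\). Run the algorithm with \(\sigma(\tau)=L\tau^2\), \(\widehat G=G\) and \(\tau_0\ge\tau_\varepsilon:=\varepsilon/(56L)\). Use \(s=1/36\) if \(M=\min\{m,n\}\), and \(s=\eta/(4G+24\eta)\) otherwise. Then the first DQMP with \(\tau_i\le\tau_\varepsilon\) is \(\varepsilon\)-stationary. It is found within*
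\[
C\,nM\,\log^2\Bigl(\frac{2nG}\varepsilon\Bigr)\Bigl[\frac{L\Delta}{\varepsilon^2}+\log\Bigl(2+\frac{L\tau_0}\varepsilon\Bigr)\Bigr]
\]
*evaluations, all in \(\mathcal E\), where \(C\) is an absolute constant.*

*Proof* By the chain rule, every \(g\in\partial F(y)\) equals \(\nabla c(y)\lambda\) for some \(\lambda\in\partial h(c(y))\), where \(\nabla c\) is the \(n\times m\) matrix of gradients. Therefore
\[
F(y')-F(y)\ge\langle\lambda,c(y')-c(y)\rangle\ge\langle g,y'-y\rangle-\tfrac L2\|y'-y\|^2,
\]
and H holds with \(\omega(t)=Lt/2\).

We have \(\eta=L\tau\) and \(\sqrt n\zeta=\min\{1/2,\eta/G\}\). It follows that \(\eta'\le6\eta\), \(\chi\le28\eta\) and \(\sqrt nG\le\widehat G/\zeta\). Lemma 3 now proves the stationarity claim.

Up to that DQMP all step sizes are at least \(0.4\tau_\varepsilon\), so \(\eta\ge\varepsilon/140\). By Lemma 4, the number \(S\) of successes is \(O(L\Delta/\varepsilon^2)\). The number \(U\) of earlier DQMPs satisfies \(\tau_0\,1.5^S\,0.8^U\ge0.4\tau_\varepsilon\). Hence \(U=O(S+\log(2+L\tau_0/\varepsilon))\).

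It remains to bound the number of directions in one poll.

If \(s=1/36\), let \(W\) be the range of \(P\nabla c(x)\). Its dimension is at most \(M\). For \(g=\nabla c(w^j)\lambda\in\partial F(w^j)\) we have \(\|g-\nabla c(x)\lambda\|\le3L\tau\). By Lemma 1, \(\operatorname{dist}(v^j,W)\le9\eta=\eta/(4s)\). Thus (5), with \(V=\sqrt nG\), allows \(O(M\log(2nG/\varepsilon))\) directions.

In the other case take \(W=\{0\}\). Since \(\|v^j\|\le G+6\eta=\eta/(4s)\), inequality (5) allows \(O(s^{-2})=O(G^2/\varepsilon^2)=O(M)\) directions.

By Lemma 1, each direction costs \(O(n\log(2nG/\varepsilon))\) evaluations. ∎

**Remark 2** Suppose that (7) is \(G\)-Lipschitz and that \(\nabla f\) and \(\nabla g_j\) have Lipschitz constants \(L_0\) and \(L_j\). Then Theorem 2 applies with \(m=r+1\) and \(L=L_0+\rho\sum_jL_j\), although \(F\) may have \(2^r\) smooth pieces.

## 4 A lower bound for deterministic algorithms

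In this section \(\mathcal E=\mathbb R^n\), and the auxiliary notation of Section 2 is released. A *strategy* chooses each query as an arbitrary function of the earlier answers.

We first make one descent step cost about \(qd/\log2q\) queries, using \(q\) pieces in dimension \(d\). We then chain \(K\) such steps. Finally we nest \(\ell\) chains, which forces \(K^\ell\) steps in dimension \(\ell d\) with the same \(q\) pieces.

The first step adapts Kerger's max-affine functions and his product of uncertainty sets [14], with Gaussian measure in place of volume. Chains of hidden directions come from [25] and are used with function values in [15,16]. For smooth functions, lower bounds in fixed dimension appear in [26,27], and [27] also nests copies of a hard instance.

### 4.1 One step

**Lemma 5** *Let \(d\ge12\), \(q\ge1\) and \(N=\lfloor qd/(16\log2q)\rfloor\). A strategy makes \(N\) queries \((b,v)\in\mathbb R^q\times\mathbb R^d\), each answered by \(\max_j\{b_j+\langle a_j,v\rangle\}\). There are nonempty compact subsets \(A_1,\dots,A_q\) of the unit ball such that all \((a_j)\in\prod_jA_j\) give the same answers, and the function*
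\[
\mathcal W(u)=\frac1q\sum_j\max_{a\in A_j}\langle a,u\rangle
\]
*has mean at least \(1/8\) on the unit sphere.*

*Proof* By scaling, we may work in the ball of radius \(2\sqrt d\). For an affine subspace \(S\), let \(\gamma_S\) be the probability measure on \(S\) with density proportional to \(e^{-\|a\|^2/2}\). After \(i\) queries we keep compact sets \(A_j\) inside affine subspaces \(S_j\), with constant answers on \(\prod_jA_j\), and
\[
\sum_j\operatorname{codim}S_j\le i,\qquad\prod_j\gamma_{S_j}(A_j)\ge2^{-q}q^{-i}.
\]
For \(i=0\) the whole ball qualifies, by Markov's inequality.

Given a query, some index \(J\) attains the maximum on a part of \(\prod_jA_j\) that has at least \(1/q\) of its measure. If \(\langle\cdot,v\rangle\) is constant on \(S_J\), keep that part. Otherwise slice \(S_J\) by the level hyperplanes of \(\langle\cdot,v\rangle\). By Fubini's theorem, some slice of the part has conditional measure at least the measure of the part. Keep that slice, and replace \(S_J\) by its hyperplane.

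In both cases the answer is a fixed number \(y\). The retained set is cut out by \(b_J+\langle a_J,v\rangle=y\) and by \(b_j+\langle a_j,v\rangle\le y\) for \(j\ne J\). It is again a product, so the invariant holds.

For a standard Gaussian vector \(Z\) with law \(\gamma\), Maurey's inequality [28] states that \(\mathbb E\exp(\operatorname{dist}(Z,A)^2/4)\le1/\gamma(A)\). Hence \(\mathbb E\operatorname{dist}(Z,A)^2\le-4\log\gamma(A)\). Also,
\[
2\max_{a\in A}\langle a,Z\rangle\ge\|Z\|^2-\operatorname{dist}(Z,A)^2 .
\]
Apply this inside each \(S_j\), after moving its point of least norm to the origin. The translation does not change the expected maximum. For \(Z\) standard in \(\mathbb R^d\) we obtain
\[
\sum_j\mathbb E\max_{a\in A_j}\langle a,Z\rangle\ge\tfrac12\bigl(qd-N-4q\log2-4N\log q\bigr)\ge qd/4 .
\]
Divide by \(2q\sqrt d\) and use \(\mathbb E\|Z\|\le\sqrt d\). ∎

### 4.2 Chaining steps

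Call a probability vector \(\lambda\in\mathbb R^q\) *balanced* if \(\sum_j|\lambda_j-1/q|\le1/40\). Let \(B\ge1\ge\delta>0\). A *\((B,\delta)\)-lock* on \(\mathbb R^D\) is a tuple \((f_1,\dots,f_q,I)\) of \(C^2\) functions with two properties:

- Their values, gradients and Hessians are bounded by \(B\), in the Euclidean and operator norms.
- For all balanced \(\lambda\) and all \(|\pi|\le3\),
\[
\Bigl\|\xi+\sum_j\lambda_j\nabla f_j(\xi)+\pi\nabla I(\xi)\Bigr\|\le\delta\quad\Longrightarrow\quad I(\xi)=1. \tag{8}
\]

Thus \(I\) equals one at all nearly stationary points, and the adversary will keep it zero at all queries. The *trivial lock* has \(D=0\), \(f_j=0\), \(I=1\) and \(B=\delta=1\).

To build a larger lock, take orthonormal vectors \(u_1,\dots,u_{2K}\in\mathbb R^d\). For each \(t\le2K\), take a \((B,\delta)\)-lock \((f^t_1,\dots,f^t_q,I^t)\) on \(\mathbb R^D\) and vectors \(a_{tj}\in\mathbb R^d\) with
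\[
\|a_{tj}\|\le1,\qquad\frac1q\sum_j\langle a_{tj},u_t\rangle\ge\frac1{20}. \tag{9}
\]
Fix a smooth nonincreasing \(\theta\) that equals 1 on \((-\infty,1]\) and 0 on \([2,\infty)\). The constants \(\alpha,\kappa,A\) and the scalar function \(U\) are chosen in Lemma 6. For \(x\in\mathbb R^d\), put \(y_t=\langle u_t,x\rangle\) and
\[
\psi(y)=y\,(1-\theta(y/\kappa)),\qquad\nu(y)=\theta(y-2),\qquad\Theta(x)=\theta\bigl(\|x\|^2/(A^2K)\bigr),
\]
\[
r(x)=x-\sum_t\psi(y_t)u_t,\qquad p_{tj}(x)=\langle a_{tj},\,r(x)+\psi(y_t)u_t\rangle,
\]
\[
Q_t(x)=\theta(\|r(x)\|^2)\;\theta\Bigl(3\sum_{s<t}\nu(y_s)\Bigr)\,\theta(y_t-1).
\]
The factor \(Q_t\) selects the first unfinished step. For \(x'\in\mathbb R^D\), put \(\xi'=x'/\sqrt\alpha\) and
\[
H_j(x,x')=\Theta(x)\Bigl[\sum_tU(y_t)+\alpha\sum_tQ_t(x)\bigl\{f^t_j(\xi')-I^t(\xi')\,p_{tj}(x)\bigr\}\Bigr], \tag{10}
\]
\[
J(x,x')=\Theta(x)\sum_{t>K}(1-\nu(y_t)).
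\]

**Lemma 6** *There are \(\alpha,\kappa\in(0,1)\), \(A,B'\ge1\) and \(U\), all depending only on \(B\), such that*
\[
f_j(\xi)=H_j(\sqrt K\xi)/K,\qquad I(\xi)=J(\sqrt K\xi)/K
\]
*form a \((B',\kappa\delta/\sqrt K)\)-lock on \(\mathbb R^{d+D}\).*

*Proof* We first fix the constants. On the support of \(Q_t\) we have
\[
\|r\|\le\sqrt2,\qquad\sum_{s<t}\nu(y_s)\le2/3,\qquad y_t\le3 .
\]
The last inequality gives \(\nu(y_t)=1\), so these supports are pairwise disjoint.

The derivative \(\psi'\) is bounded independently of \(\kappa\). By orthonormality, so is the Jacobian of \(r\), and the second derivative of \(r\) is \(O(1/\kappa)\). Since \(\nu\ge0\), we have \(\nu'^2\le2\|\nu''\|_\infty\nu\). Thus \(\sum_{s<t}\nu(y_s)\) has bounded gradient and Hessian on the support of \(Q_t\).

It follows that \(Q_t\), \(Q_tp_{tj}\) and their gradients are bounded by an absolute constant \(C_0\ge1\). Their Hessians are bounded in terms of \(\kappa\) alone. Put \(\alpha=1/(8C_0B)\) and \(\kappa=\alpha/200\). Then the \(x\)-gradient of the term \(\alpha\sum_tQ_t\{\cdots\}\) in (10) has norm at most \(1/4\).

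Let \(U(0)=0\), and let \(U'\) be smooth, nonpositive, supported in \([2\kappa,5]\), and equal to a large negative constant on \([3\kappa,4]\). Then
\[
y+U'(y)\le3\kappa\quad(y\le2),\qquad y+U'(y)+3|\nu'(y)|\le-1\quad(2\le y\le4). \tag{11}
\]

The bracket in (10) and the sum in \(J\) have values \(O(K)\), gradients \(O(\sqrt K)\) and Hessians \(O(1)\), with constants that depend only on \(B\). Uniformly in \(A\ge1\), the gradient of \(\Theta\) is \(O(K^{-1/2})\) and its Hessian is \(O(1/K)\). Hence \(H_j\) and \(J\) obey the same three bounds, which gives \(B'\). In particular,
\[
\Bigl\|\sum_j\lambda_j\nabla H_j+\pi\nabla J\Bigr\|\le C_1\sqrt K
\]
with \(C_1\) independent of \(A\). Put \(A=C_1+1\).

We now prove (8). With \((x,x')=\sqrt K\xi\), its premise reads
\[
\Bigl\|(x,x')+\sum_j\lambda_j\nabla H_j+\pi\nabla J\Bigr\|\le\kappa\delta . \tag{12}
\]
This forces \(\|x\|<A\sqrt K\), so \(\Theta=1\) near \(x\). The \(x\)-block of (12) then shows that
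\[
V=x+\sum_t\bigl(U'(y_t)-\pi\mathbf 1_{t>K}\,\nu'(y_t)\bigr)u_t
\]
has norm at most \(1/4+\kappa<1\). By (11), no \(y_t\) lies in \([2,4]\).

The vectors \(r\) and \(V\) have the same component orthogonal to all \(u_t\). The component of \(r\) along \(u_t\) vanishes if \(y_t\ge2\kappa\). Otherwise its size is at most \(|y_t|=|\langle V,u_t\rangle|\). Hence \(\|r\|<1\).

Suppose that some \(y_t<2\), and take the first such \(t\). All earlier \(y_s\) exceed 4. So near \(x\) we have \(Q_t=1\) and \(Q_s=0\) for \(s\ne t\). The \(x'\)-block of the vector in (12) is
\[
\sqrt\alpha\,\Bigl(\xi'+\sum_j\lambda_j\nabla f_j^t(\xi')-\bar p\,\nabla I^t(\xi')\Bigr),\qquad\bar p=\sum_j\lambda_jp_{tj}(x).
\]
Here \(|\bar p|\le\|r\|+\psi(y_t)\le3\) and \(\kappa\le\sqrt\alpha\). Property (8) of the \(t\)-th lock gives \(I^t(\xi')=1\).

The derivative of \(r+\psi(y_t)u_t\) along \(u_t\) is \(u_t\). By (9), (11) and the balance of \(\lambda\), the component along \(u_t\) in (12) is therefore
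\[
y_t+U'(y_t)-\alpha\sum_j\lambda_j\langle a_{tj},u_t\rangle\le3\kappa-\alpha/40=-2\kappa .
\]
This contradicts (12). Thus every \(y_t\) exceeds 4, and \(J=K\). ∎

### 4.3 Nesting chains

**Lemma 7** *For each integer \(\ell\ge1\) there are \(B_\ell\ge1\), \(\kappa_\ell\in(0,1)\) and \(d_\ell\) with the following property. Let \(d\ge d_\ell\), \(q\le d^2\), \(1\le K\le\sqrt d\), and let \(N\) be as in Lemma 5. A strategy makes \(NK^\ell\) queries \((\xi,b,w)\in\mathbb R^{\ell d}\times\mathbb R^q\times\mathbb R\), each answered by \(\max_j\{b_j+wf_j(\xi)\}\). Then there is a \((B_\ell,\kappa_\ell K^{-\ell/2})\)-lock on \(\mathbb R^{\ell d}\) such that, when it supplies the answers, \(I\) vanishes at every queried point.*

*Proof* We use induction on \(\ell\) and Lemma 6. The inner locks are trivial if \(\ell=1\), and come from level \(\ell-1\) otherwise. This determines \(B_\ell\), \(\kappa_\ell\) and the constants in (10).

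Divide the queries into \(K\) stages of length \(NK^{\ell-1}\), and append \(K\) more stages of arbitrary fixed queries. At the end of stage \(t\) we will fix \(u_t\), the vectors \(a_{tj}\) and the \(t\)-th inner lock. Writing \((x,x')=\sqrt K\xi\), we will ensure that
\[
\langle u_t,x\rangle\le\kappa\quad\text{for every query of stages }1,\dots,t\text{ with }\Theta(x)\ne0. \tag{13}
\]

Consider a query of stage \(t\). If \(\Theta(x)=0\), then \(f_j(\xi)=0\). Otherwise (13) will give \(y_s\le\kappa\) for all \(s\ge t\). Then \(U(y_s)=\psi(y_s)=0\) for \(s\ge t\), \(\theta(y_t-1)=1\), and \(Q_s(x)=0\) for \(s>t\). In both cases the answer has the form
\[
\max_j\bigl\{b'_j+w'\bigl(f^t_j(\xi')-I^t(\xi')\langle a_{tj},\tilde r\rangle\bigr)\bigr\},\qquad\tilde r=x-\sum_{s<t}\psi(y_s)u_s, \tag{14}
\]
where \(b',w',\xi',\tilde r\) depend only on the query and on data fixed before stage \(t\). We answer stage \(t\) by (14), as follows.

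If \(\ell=1\), then \(f_j^t=0\) and \(I^t=1\), so the stage is a strategy for Lemma 5. That lemma supplies the answers and the sets \(A_j\).

If \(\ell>1\), omit the term containing \(I^t\). The stage becomes a strategy of level \(\ell-1\). By induction, there is an inner lock for which \(I^t\) vanishes at all its queries. The omitted term is then zero for any \(a_{tj}\). In this case let every \(A_j\) be the unit ball.

In either case, the queries and answers of the stage are the same for all choices \(a_{tj}\in A_j\). The associated function \(\mathcal W\) is 1-Lipschitz, is at most 1 on the unit sphere, and has mean at least \(1/8\) there.

It remains to choose \(u_t\). Take a uniform unit vector \(u\), project it onto the orthogonal complement of \(u_1,\dots,u_{t-1}\), and normalize to obtain \(u'\). Then \(\mathbb E\|u-u'\|\le2\sqrt{2K/d}\). For large \(d\) we get \(\mathbb E\,\mathcal W(u')\ge1/10\), and hence
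\[
\mathbb P\bigl(\mathcal W(u')\ge1/20\bigr)\ge1/20 .
\]
On the unit sphere of \(\mathbb R^D\), a cap at height \(a>0\) has measure at most \(e^{-Da^2/2}\) [29]. The vector \(u'\) is uniform on such a sphere with \(D\ge d/2\). If \(\Theta(x)\ne0\), then \(\|x\|^2\le2A^2K\), so
\[
\mathbb P(\langle u',x\rangle>\kappa)\le\exp\bigl(-\kappa^2\sqrt d/(8A^2)\bigr).
\]
There are at most \(2d^{3+\ell}\) queries. For large \(d\), some \(u_t\) therefore satisfies both (13) and \(\mathcal W(u_t)\ge1/20\). Let \(a_{tj}\) maximize \(\langle\cdot,u_t\rangle\) on \(A_j\). Then (9) holds.

After stage \(2K\), (13) holds for every \(t\). So (14) is valid, and the lock of Lemma 6 reproduces all answers. The original queries belong to the first \(K\) stages. At each of them, either \(\Theta(x)=0\) or \(y_t\le\kappa\) for all \(t>K\). Hence \(J=0\) there. ∎

**Theorem 3** *For every integer \(k\ge1\) there is \(c_k>0\) with the following property. Put \(T=\min\{L\Delta,G^2\}/\varepsilon^2\), and assume \(m\ge1\), \(n\ge1/c_k\) and \(1/c_k\le T\le n^k\). Suppose that a deterministic algorithm, using exact values, returns an \(\varepsilon\)-stationary point on \(\mathcal E=\mathbb R^n\) for every \(F\in\mathcal C(m,L,G)\) with \(F(0)-\inf F\le\Delta\). Then on some such \(F\) it makes at least*
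\[
c_k\,\frac{nM\,T}{\log2M}
\]
*evaluations. This \(F\) is a maximum of at most \(M\) functions with \(L\)-Lipschitz gradients.*

*Proof* Put \(\ell=4k\), \(B=B_\ell\), \(d=\lfloor n/(2\ell)\rfloor\), and
\[
q=\Bigl\lfloor\min\Bigl\{m,\frac n2,\frac{G^2}{6400\,\varepsilon^2}\Bigr\}\Bigr\rfloor,\qquad
K=\Bigl\lfloor\Bigl(\frac{\kappa_\ell^2\,T}{(4B+4)^2}\Bigr)^{1/\ell}\Bigr\rfloor,\qquad\delta=\kappa_\ell K^{-\ell/2}.
\]
If \(c_k\) is small, then \(d\ge d_\ell\), \(1\le q\le n\le d^2\) and \(1\le K\le n^{1/4}\le\sqrt d\). Moreover, \(\ell d+q\le n\) and \(\delta^{-2}\le T/(4B+4)^2\).

Let \(R\) be the convex function with \(R(0)=0\) whose gradient is the projection onto the ball of radius \(B+2\) about the origin. Given a \((B,\delta)\)-lock on \(\mathbb R^{\ell d}\), define
\[
F_0(\xi,z)=\max_{j\le q}\bigl\{R(\xi)+f_j(\xi)+40\sqrt q\,\delta\,(z_j-\bar z)\bigr\},\qquad z\in\mathbb R^q,\quad\bar z=\frac1q\sum_jz_j .
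\]
Any remaining coordinates of \(\mathbb R^n\) are ignored. The pieces have \((B+1)\)-Lipschitz gradients, and \(F_0\) has Lipschitz constant at most \(2B+2+40\sqrt q\,\delta\). Averaging the pieces gives \(F_0\ge-B\), while \(F_0(0)\le B\).

Every subgradient of \(F_0\) has the form
\[
\Bigl(\nabla R(\xi)+\sum_j\lambda_j\nabla f_j(\xi),\ \ 40\sqrt q\,\delta\,(\lambda-\mathbf 1/q)\Bigr)
\]
for a probability vector \(\lambda\). If its norm is at most \(\delta\), then \(\lambda\) is balanced. Also \(\|\nabla R(\xi)\|\le B+1\), so \(\nabla R(\xi)=\xi\). By (8), \(I(\xi)=1\). Such a point is at distance at least \(1/B\) from every point where \(I=0\).

Now put
\[
\varrho=\frac{(B+1)\varepsilon}{\delta L},\qquad F(x)=\frac{\varepsilon\varrho}{\delta}\,F_0(x/\varrho).
\]
The pieces of \(F\) have \(L\)-Lipschitz gradients. Its Lipschitz constant is at most \((2B+2)\varepsilon/\delta+40\sqrt q\,\varepsilon\le G\). Its initial gap is at most \(2B(B+1)\varepsilon^2/(\delta^2L)\le\Delta\). So \(F\) belongs to the stated class. Since \(\varrho/B>\varepsilon/L\), no point \(\varrho(\xi,z)\) with \(I(\xi)=0\) is \(\varepsilon\)-stationary.

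The constants \(\delta\) and \(\varrho\) do not depend on the lock. Each evaluation of \(F\) is thus a query of the kind in Lemma 7. Count the output as one more query, and repeat it if the algorithm stops early. Lemma 7 gives a lock for which none of the first \(NK^\ell\) queried points is \(\varepsilon\)-stationary.

The algorithm therefore makes at least \(NK^\ell\) evaluations. Up to factors that depend only on \(k\), we have \(q\asymp M\), \(d\asymp n\) and \(K^\ell\asymp T\). This gives the bound. ∎

## 5 Final remarks

With a different rule for the directions, the non-monotone iteration of [1] needs neither non-degeneracy nor differentiability. When \(L\Delta\le G^2\) and Theorem 3 applies, the choices \(\tau_0=\varepsilon/L\) and \(\varphi_0=F(x^0)\) make its worst-case cost optimal among deterministic algorithms, up to three logarithmic factors.

Our bounds count exact function values only. Poll requires Gaussian integrals over polyhedra, and the spacings in Slope can be exponentially small in \(n\). Unlike the \(2n\) directions of [1], our bound on the size of a poll grows as the step size shrinks. We make no claim about running time or noisy values, and we report no numerical tests.

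Theorem 3 also relies on only the aggregate value \(F\) being returned. If \(h\) is known and the components of \(c\) are returned separately, one can use finite differences of \(c\) instead, as in [30]. The theorem does not cover randomized algorithms, and it does not match Theorem 2 when \(L\Delta\) is much larger than \(G^2\).
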